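# Topology Inference over Arbitrary Nonlinear Networks from Randomly Probed Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies topology inference for nonlinear stochastic networks when only a random fraction of the nodes is observed. We show that the digraph among the observed nodes can be recovered exactly, from one trajectory and in polynomial time, *whatever the topology of the network*. Suppose that each of the $N$ nodes has at most $d$ in-neighbors and that the nonzero weights are of order $d^{-\gamma}$, with $1/2<\gamma\le1$. For $d$ at least polylogarithmic in $N$, about $Nd$ samples suffice, provided that the signals neither blow up nor freeze. The nonlinearities may differ across nodes, and no symmetry, contraction or mixing is assumed. The exponent $1/2$ is sharp: at $\gamma=1/2$ no method succeeds, even for linear Gaussian networks and unlimited data.

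## I. Introduction

In a large networked system, such as a neural circuit or a contact network, most agents cannot be measured. Two measured agents can then appear to interact only because they respond to the same unmeasured ones. Graph learning under *partial observability* asks when true links can be told apart from such spurious ones.

We consider the model of Santos, Matta and Sayed [1]:

$$
\boxed{\;y_{k,t+1}=\sigma_k\Big(g_k(y_{k,t})\sum_{l=1}^N a_{kl}\,h_l(y_{l,t})+x_{k,t+1}\Big)\;}\tag{1}
$$

Its ingredients are as follows.

— $y_{k,t}$ is the state of node $k$ at time $t$, and $x_{k,t}$ is noise.

— The invertible function $\sigma_k$ and the coupling functions $g_k,h_k$ can vary with $k$.

— The matrix $A=[a_{kl}]$ has $a_{kl}\ne0$ when there is an edge from $l$ to $k$.

When all nodes are observed, a *generalized Granger estimator* learns $A$ under stability and integrability conditions [1]. The case where only a subset $\mathcal S$ is probed was left open in [1], which reports both numerical successes and failures.

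For linear dynamics, the known guarantees with many latent nodes require a symmetric matrix or a special topology, and often a random graph. An experimenter cannot choose these properties, but can often choose where to place the probes. We show that placing them at random removes the need for assumptions on the topology.

## II. Main Results

Let each node be probed independently with probability $\xi$. The probed set is drawn once, and the other nodes are never seen. Suppose that the in-degrees are at most $d$ and the nonzero weights are of order $d^{-\gamma}$, with $0<\gamma\le1$. For fixed $\xi\in(0,1)$ and large $d$, we prove that

$$
\boxed{\;\text{the graph on }\mathcal S\text{ can be learned for every topology}\iff\gamma>1/2\;}
$$

The averaging rule used in [1] corresponds to $\gamma=1$. For $\gamma<1$, the total weight entering a node can diverge.

The positive part is Theorem 1. It is a finite-sample bound, for arbitrary real weights, on the error in *every* off-diagonal entry of $A_{\mathcal S}$. It uses no knowledge of the latent nodes, and it dispenses with the integrability of $1/g_k$ required in [1]. To our knowledge, it is new even for linear dynamics. The negative part is Theorem 2.

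Two examples complete the picture. The partial generalized Granger estimator can fail under random probing even when $\gamma=1$, so a different estimator is needed. If the probes are placed adversarially, every estimator can fail.

## III. Related Work

### A. Partial Observability with Linear Dynamics

The partial Granger estimator is structurally consistent for classes of symmetric matrices on Erdős–Rényi graphs [2]–[4] and on preferential attachment graphs [5]. For stable symmetric matrices and white noise of equal variance, the difference of the one-lag and three-lag correlations is proportional to $A_{\mathcal S}$ [6]. This identity is extended to some correlated noises in [7]. Results for directed networks restrict the number of latent processes [8], [9], or the topology, for instance to polytrees [10].

### B. Partial Observability with Nonlinear Dynamics

Shotgun sampling [11] removes the effect of common inputs by moving the probes until every pair of neurons has been observed. Systematic inference errors in strongly recurrent circuits are documented in [12].

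The closest precursor of our threshold is due to Brinkman et al. [13]. Their mean-field calculations for random spiking networks indicate that hidden neurons distort effective couplings under $N^{-1/2}$ scaling, and much less under $N^{-1}$ scaling. Our results concern all topologies in one direction and all estimators in the other.

### C. Randomization Methods

Treating the observed covariates as a random subset of all covariates is an idea of Altonji, Elder and Taber [14]. We also use inverse-probability weighting [15], stochastic approximation [16], and the matrix Chernoff analysis of column sampling [17]. Kong and Valiant [18] use unbiased estimates of matrix polynomials in place of an inaccessible inverse. The additional difficulty here is that each coefficient must be found with an error smaller than a single vanishing weight.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a matrix $T$, $\operatorname{row}(T)$ and $\operatorname{col}(T)$ are the largest Euclidean norms of a row and of a column, and $\operatorname{off}(T)=T-\operatorname{diag}(T)$. A variable $e$ is $L$-sub-Gaussian if $\mathbb E\exp(\lambda e)\le\exp(\lambda^2L^2/2)$ for all real $\lambda$. The letter $C$ denotes absolute constants that may change from line to line.

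## IV. Nonlinear Model under Random Probing

The probes are observed at times $0,\dots,n+1$, with $n\ge N\ge3$. Write $g_{k,t}=g_k(y_{k,t})$ and $h_{k,t}=h_k(y_{k,t})$. Then (1) reads

$$
z_{k,t}\triangleq\sigma_k^{-1}(y_{k,t})=v_{k,t}+x_{k,t},\qquad v_{k,t}\triangleq g_{k,t-1}\sum_l a_{kl}h_{l,t-1}.
$$

We fix a number $L\ge2$. The self-weights need only satisfy $|a_{kk}|\le L$.

**Assumption 1 (Noise).** The $x_{k,t}$ are $L$-sub-Gaussian, mutually independent, and independent of the initial state. Their law depends only on $k$. Each node has a *test function* $\chi_k$ such that $\bar\chi_k(v)\triangleq\mathbb E\chi_k(v+x_{k,1})$ is $L$-Lipschitz and $\chi_k(v+x_{k,1})-\bar\chi_k(v)$ is $L$-sub-Gaussian for every $v$. □

The choice $\chi_k(z)=z$ is always admissible. It gives $\bar\chi_k(v)=v$ and so requires no knowledge of the noise law. Other choices are useful when $h_k\circ\sigma_k$ is not monotone. The *innovation* of node $k$ is

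$$
\epsilon_{k,t}\triangleq\chi_k(z_{k,t})-\bar\chi_k(v_{k,t}).
$$

**Assumption 2 (Random probing).** Each node belongs to $\mathcal S$ with probability $\xi$, independently of the other nodes and of the trajectory. The learner knows $\xi$, $L$, and the functions $\sigma_k,g_k,h_k,\chi_k,\bar\chi_k$ for $k\in\mathcal S$. □

We call the trajectory *regular*, and denote this event by $\mathcal T$, if the quantities $g_{k,t}$, $h_{k,t}$, $x_{k,t}$, $\epsilon_{k,t}$ and $\bar\chi_k(v_{k,t})$ are bounded in modulus by $L$ up to time $n$, and

$$
\frac1n\sum_{t=1}^n g_{i,t}^2\,h_{k,t}\,\epsilon_{k,t}\ge\frac1L\qquad\text{for all }i\ne k.\tag{2}
$$

Condition (2) says that node $k$ transmits some of its own noise while node $i$ is listening. Some such condition is needed even under full observation, as the case $g_i\equiv0$ shows. The next proposition reduces regularity to properties of single nodes and to the range of their inputs.

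**Proposition 1 (Regular trajectories).** *Let Assumption 1 hold with a number $B\ge2$ in place of $L$, and let $\mathcal V\subseteq\mathbb R$ be a Borel set. Suppose that for all $k$ and $v\in\mathcal V$, with $z=v+x_{k,1}$ and $y=\sigma_k(z)$, the variables $g_k(y),h_k(y),\chi_k(z)$ have means of modulus at most $B$, are $B$-sub-Gaussian once centered, and satisfy*

$$
\mathbb E\,g_k(y)^2\ge1/B,\qquad\operatorname{Cov}\big(h_k(y),\chi_k(z)\big)\ge1/B.\tag{3}
$$

*Let $\mathcal G$ be the event that $|g_{k,0}|,|h_{k,0}|\le B$ and $v_{k,t}\in\mathcal V$ for all $k$ and $1\le t\le n$. If $L=CB^2\log n$ and $n\ge L^C$, then $\mathbb P[\mathcal G\setminus\mathcal T]\le1/n$.*

*Proof:* See Appendix A. ∎

Let $a_k$ be the $k$-th row of $A$ without its diagonal entry. Our bounds involve

$$
\alpha\triangleq\max_k\|a_k\|,\qquad\beta\triangleq\sqrt{N/n},\qquad\delta\triangleq\alpha+\beta,\qquad\Lambda\triangleq\frac{L\log n}{\xi}.
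$$

We write $u\lesssim v$ when $u\le\Lambda^Cv$. For fixed $\xi$ and polylogarithmic $L$, this hides only powers of $\log n$.

## V. Sampled Generalized Granger Estimator

The estimator uses groups of probes $\mathcal P,\mathcal Q$ and $\mathcal B_s,\mathcal B_s'$ for $0\le s<m$, where $m$ is specified below. A node belongs to each of $\mathcal P,\mathcal Q$ with probability $\xi/4$, and to each other group with probability $\xi/(4m)$. All memberships are independent.

Such groups can be drawn inside $\mathcal S$. The probability $\xi'$ of belonging to some group is at most $\xi$. It therefore suffices to retain each probe with probability $\xi'/\xi$ and draw its memberships conditionally on having at least one.

The quantities below are defined for all nodes, but the estimator evaluates them only at probes.

### A. Estimating the Innovations

For node $k$, let $\phi_{k,t}=(g_{k,t-1}h_{l,t-1})_{l\in\mathcal P\cup\{k\}}$. Predict $v_{k,t}$ by recursive least squares, and set

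$$
\hat v_{k,t}=\phi_{k,t}^\top\Big(I+\sum_{s<t}\phi_{k,s}\phi_{k,s}^\top\Big)^{-1}\sum_{s<t}\phi_{k,s}z_{k,s},\qquad
\hat\epsilon_{k,t}=\chi_k(z_{k,t})-\big[\bar\chi_k(\hat v_{k,t})\big]_{-L}^{L},\tag{4}
$$

where the brackets denote clipping to $[-L,L]$. The error $r_{k,t}\triangleq\hat\epsilon_{k,t}-\epsilon_{k,t}$ is determined by $\mathcal P$ and the trajectory up to time $t-1$. It is small on average because a random sample of the inputs of a node predicts their sum.

### B. Two Equations for a Row of $A$

Fix $i\ne j$. Define the following vectors in $\mathbb R^n$, indexed by $t=1,\dots,n$:

$$
Y=\frac{(z_{i,t+1})_t}{\sqrt n},\qquad H_k=\frac{(g_{i,t}h_{k,t})_t}{\sqrt n},\qquad\Psi_k=\frac{(g_{i,t}\hat\epsilon_{k,t})_t}{\sqrt n}.
$$

These signals may share large collective components, which we suppress using the group $\mathcal Q$. Let $\mathcal Q'=\mathcal Q\setminus\{i,j\}$, and let $Z$ have as columns $H_i$ and all $H_k,\Psi_k$ with $k\in\mathcal Q'$. Set

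$$
W=(I+nZZ^\top)^{-1}.
$$

Let $\mathcal U$ be the complement of $\mathcal Q'\cup\{i\}$, so that $j\in\mathcal U$. Let $H$ and $\Psi$ have columns $H_k$ and $\Psi_k$ for $k\in\mathcal U$. With $D=\operatorname{diag}(H^\top W\Psi)$, define

$$
\begin{gathered}
\Sigma=H^\top WH,\qquad\Omega=\operatorname{off}(H^\top W\Psi)D^{-1},\qquad K=D^{-1}\operatorname{off}(\Psi^\top W\Psi)D^{-1},\\
f_0=Y^\top WH,\qquad f_1=Y^\top W\Psi D^{-1},
\end{gathered}\tag{5}
$$

with the convention $1/0=0$. The row vector $a=(a_{ik})_{k\in\mathcal U}$ satisfies

$$
\boxed{\;f_0=a\Sigma+\nu_0,\qquad f_1=a(I+\Omega)+\nu_1\;}\tag{6}
$$

where these identities define the residuals $\nu_0,\nu_1$. The first equation is a weighted form of the generalized Granger identity of [1]. The second uses the estimated innovations as instruments.

**Proposition 2 (Structure of the two equations).** *There are absolute constants $C_0,C$ such that the following holds with $\Gamma=\Lambda^{C_0}$. If $\delta\le\Lambda^{-C}$, then on $\mathcal T$, outside an event of probability $n^{-2}$, every pair $i\neq j$ satisfies*

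$$
\Gamma^{-1}I\preceq\Sigma\preceq\Gamma I,\qquad\|\Omega\|,\|K\|\le\Gamma,\qquad\operatorname{col}(\Omega),\operatorname{col}(K)\le\Gamma\delta,\tag{7}
$$

$$
\Omega^\top\Omega\preceq\Gamma K+\Gamma^2\delta I,\tag{8}
$$

$$
\|\nu_0\|,\|\nu_1\|\le\Gamma\beta,\qquad|\nu_{1,j}|\le\Gamma(n^{-1/2}+\beta\delta).\tag{9}
$$

*Proof:* See Appendix B. ∎

### C. Solving the Equations from the Probes

Both equations in (6) contain sums over latent nodes. A sum $\sum_ka_kT_{kj}$ can be estimated without bias from a random group, with an error of order $\|a\|_\infty\operatorname{col}(T)$. This is smaller than a single weight when $T$ has small columns.

Neither equation is adequate alone. The matrix $\Sigma$ is well conditioned, but its columns are not small. The matrix $\Omega$ has small columns, but $I+\Omega$ may be singular. We therefore combine them:

$$
f_1+\Gamma^2f_0K\approx a(I+P),\qquad P\triangleq\Omega+\Gamma^2\Sigma K.
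$$

The columns of $P$ are small, and we will see that (8) makes $I+P$ well conditioned. We solve this equation iteratively, with fresh groups at each step.

> **Algorithm 1: Sampled Generalized Granger**
>
> 1. Set $\eta=1/(18\Gamma^{10})$ and $m=\lceil4\eta^{-1}\log n\rceil$, and draw the groups. Let $\Pi_s,\Pi_s'$ be the diagonal matrices on $\mathcal U$ with entries $4m/\xi$ on $\mathcal B_s,\mathcal B'_s$, respectively, and zero elsewhere.
> 2. Compute (4) and (5) at the probes.
> 3. Starting from the row vector $b^0=0$, iterate for $0\le s<m$:
> $$b^{s+1}=b^s+\eta\Big[f_1-b^s-b^s\Pi_s\Omega+\Gamma^2\big(f_0-b^s\Pi_s\Sigma\big)\Pi_s'K\Big].\tag{10}$$
> 4. Return $\hat a_{ij}=b^m_j$.

Coordinate $k$ of (10) involves only node $k$ and members of the groups. Hence $\hat a_{ij}$ can be computed from the data at $i$, at $j$ and in the groups, in time polynomial in $n$ and $\Lambda$.

## VI. Consistent Graph Learning

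### A. Achievability

**Theorem 1 (Every topology is learnable).** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $p\ge4$, and suppose that $\delta\le\Lambda^{-Cp}$. Then, with probability at least $1-\mathbb P[\mathcal T^c]-1/n$, all distinct $i,j\in\mathcal S$ satisfy*

$$
\boxed{\;|\hat a_{ij}-a_{ij}|\le\Lambda^C\Big[\delta\big(\|a_i\|_p+\beta\big)+n^{-1/2}\Big]\;}\tag{11}
$$

*Proof:* See Appendix C. ∎

For large $p$, the norm $\|a_i\|_p$ is close to the largest weight in row $i$. The error caused by the latent nodes is thus roughly $\alpha$ times that weight.

**Corollary 1 (Exact recovery).** *For each $\gamma\in(1/2,1]$ there is a constant $C_\gamma$ with the following property. Let Assumptions 1 and 2 hold, let all in-degrees be at most $d\le N$, and let the nonzero off-diagonal weights have modulus in $[d^{-\gamma}/L,\,Ld^{-\gamma}]$. If*

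$$
d\ge\Lambda^{C_\gamma},\qquad n\ge\Lambda^{C_\gamma}Nd,
$$

*then thresholding $|\hat a_{ij}|$ at $d^{-\gamma}/(2L)$ returns exactly the edges between distinct nodes of $\mathcal S$, with probability at least $1-\mathbb P[\mathcal T^c]-1/n$.*

*Proof:* Put $\varepsilon=\gamma-1/2$ and $p=2/\varepsilon$. Then

$$
\beta\le\Lambda^{-C_\gamma/2}d^{-1/2},\quad\delta\le2Ld^{-\varepsilon},\quad\|a_i\|_p\le Ld^{-\gamma+\varepsilon/2},\quad n^{-1/2}\le\Lambda^{-C_\gamma/2}d^{-\gamma}.
$$

For large $C_\gamma$, Theorem 1 applies and bounds the error by

$$
d^{-\gamma}\Lambda^C\big(2L^2d^{-\varepsilon/2}+3L\Lambda^{-C_\gamma/2}\big)<d^{-\gamma}/(2L).\qquad∎
$$

**Remark 1.** The probed fraction may vanish as a small power of $d$. Moreover, the proof establishes (11) for all pairs of the network. Any chosen subnetwork can therefore be learned by observing it together with a random sample of the remaining nodes. □

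**Remark 2.** With Gaussian noise and bounded $g_k,h_k$, deleting an edge of weight $1/d$ changes the law of the entire trajectory by $O(n/d^2)$ in relative entropy. For $\gamma=1$ and $d$ proportional to $N$, the sample size in Corollary 1 is therefore optimal up to logarithms, even compared with full observation. □

### B. Converse

**Theorem 2 (The exponent $1/2$ is sharp).** *For every $\xi\in(0,1)$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $N\ge2d+1$ and $0<w\le d^{-1/2}$. There are a pair $(i,j)$ and a family of stationary, acyclic, linear Gaussian networks such that:*

*i) in-degrees are at most $d$, and all noise and state variances lie in $[1,6]$;*

*ii) all nonzero weights have modulus in $[c\,dw^3,\,w]$;*

*iii) for every $n$, every test of whether $a_{ij}=0$ errs on some network of the family with probability at least $0.4$, given that $i,j\in\mathcal S$.*

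*Proof:* See Appendix D. ∎

At $w=d^{-1/2}$, all nonzero weights are of order $d^{-1/2}$, so Corollary 1 fails at $\gamma=1/2$ for every estimator. Using only $\lfloor d^{2\gamma}\rfloor$ in-neighbors gives the same conclusion for $0<\gamma<1/2$. The test is not told the noise variance at node $i$. Algorithm 1 does not use this information for linear networks either.

## VII. Illustrative Examples

In Examples 1 and 2, the noises are Gaussian and the nodes are of finitely many types. The functions $g_k\circ\sigma_k\not\equiv0$ and $h_k\circ\sigma_k$ are bounded and continuous, and the latter is nonconstant. We take $\chi_k=h_k\circ\sigma_k$. The two quantities in (3) are then positive and continuous in $v$.

**Example 1 (Saturating networks).** Let $\sum_l|a_{kl}|$ be bounded by any constant. The inputs $v_{k,t}$ stay in a fixed compact set, so Proposition 1 applies with constant $B$. Corollary 1 with $\gamma=1$ then holds at every fixed gain and noise level, however slowly the network mixes.

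The degrees need not be comparable. Take weights proportional to $1/d_i$ in row $i$, where the in-degrees $d_i\ge N^\varepsilon$ are otherwise arbitrary. With $p=4/\varepsilon$ and $n=N^3$, the error in (11) is $o(1/d_i)$ in every row.

**Example 2 (Oscillators).** If $g_k\circ\sigma_k$ and $h_k\circ\sigma_k$ are periodic, Proposition 1 applies with $\mathcal V=\mathbb R$, for every matrix $A$. Corollary 1 then covers every topology throughout the range $1/2<\gamma\le1$.

**Example 3 (Linear networks).** Consider a centered linear Gaussian network with bounded state variances and with noise variances bounded below. Proposition 1 applies with $\chi_k(z)=z$, $\mathcal V=[-B,B]$ and $B=O(\sqrt{\log n})$. This class contains the networks of Theorem 2, so both sides of the threshold occur within it.

The last two examples are stationary and linear, with standard Gaussian noises. They have a node $i$ and four blocks $\mathcal C_0,\dots,\mathcal C_3$ of $d$ nodes each. Blocks $\mathcal C_0$ and $\mathcal C_3$ have no inputs. Each node of $\mathcal C_1\cup\mathcal C_2$ receives weight $\lambda/d$ from each node of $\mathcal C_0$.

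**Example 4 (The partial Granger estimator fails).** Let $\lambda=2$, and let $i$ receive weight $1/d$ from each node of $\mathcal C_2\cup\mathcal C_3$. As $n\to\infty$, the partial estimator of [1] converges to the regression of $y_{i,t+1}$ on the probed states at time $t$.

The states in $\mathcal C_1\cup\mathcal C_2$ consist of a common term of variance $4/d$ plus independent noises, and they are independent of all other simultaneous states. Suppose $r$ of them are probed and $r'$ nodes of $\mathcal C_2$ are latent. Each probed *non-edge* from $\mathcal C_1$ gets the coefficient

$$
\frac{r'}{d}\cdot\frac4{d+4r}\sim\frac1d\cdot\frac{4(1-\xi)}{1+8\xi}.
$$

Each probed *edge* from $\mathcal C_3$ gets exactly $1/d$. For $\xi<1/4$, non-edges outrank edges, and no threshold works.

**Example 5 (Randomness of the probes is needed).** Let $\lambda=1$, and hide $\mathcal C_0\cup\mathcal C_2$. Let $\bar y_1,\bar y_2$ be the averages over $\mathcal C_1,\mathcal C_2$. Node $i$ receives $\bar y_2$ in one network and $\bar y_1-\bar y_2$ in another. Both inputs have variance $2/d$ and covariance $1/d$ with each state in $\mathcal C_1$. The observed laws therefore coincide, although the observed graphs differ in $d$ edges.

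## VIII. Beyond the Theoretical Results

The powers of $\Lambda$ produced by the proofs are large, and we make no claim about the performance of Algorithm 1 on networks of moderate size. Our noises are sub-Gaussian and independent across nodes, which is more than [1] needs under full observation.

Two quantitative questions remain open. The first is the smallest admissible probed fraction. The second is the exact error rate for weights of size $w$ when $\gamma>1/2$, which our results place between about $\alpha^2w$ and $\alpha w$.

## Appendix A: Tools and Proof of Proposition 1

We use four known results.

**(T1)** [19, Thm. 1]. Let $(\mathcal F_t)$ be a filtration. Let the vectors $\phi_t$ be $\mathcal F_{t-1}$-measurable, and let $e_t$ be $\mathcal F_t$-measurable and $\ell$-sub-Gaussian given $\mathcal F_{t-1}$. Put $V=I+\sum_{t\le n}\phi_t\phi_t^\top$. With probability at least $1-e^{-s}$,

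$$
\Big\|V^{-1/2}\sum_{t\le n}e_t\phi_t\Big\|^2\le\ell^2(\log\det V+2s).
$$

**(T2)** [20, Thm. 1.1]. Let $T$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\ell$, with $\mathbb ET=\mu I$. Then $\mathbb P[\lambda_{\min}(T)\le\mu/2]\le ne^{-\mu/(8\ell)}$.

**(T3)** [21, Thm. 2.1]. Martingale differences $e_k$ satisfy $\|\sum_ke_k\|_{L^q}^2\le q\sum_k\|e_k\|_{L^q}^2$ for $q\ge2$.

**(T4)** [22]. For the predictor in (4), with the index $k$ dropped, put $V_t=I+\sum_{s\le t}\phi_s\phi_s^\top$ and $\tau_t=(1+\phi_t^\top V_{t-1}^{-1}\phi_t)^{-1}=\det V_{t-1}/\det V_t$. Then

$$
\sum_{t\le n}\tau_t(z_t-\hat v_t)^2=\min_\theta\Big\{\|\theta\|^2+\sum_{t\le n}(z_t-\phi_t^\top\theta)^2\Big\}.
$$

Throughout, $q=5\log n$. By Markov's inequality, a variable exceeds three times its $L^q$ norm with probability at most $n^{-5}$. The hypotheses of each statement allow us to assume that $n$ exceeds any given absolute constant.

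*Proof of Proposition 1:* The pointwise bounds follow from the conditional sub-Gaussian tails and a union bound. For (2), let

$$
\Xi_t=\mathbb I[v_{i,t},v_{k,t}\in\mathcal V]\,g_{i,t}^2h_{k,t}\epsilon_{k,t}.
$$

Since $x_{i,t}$ and $x_{k,t}$ are independent, (3) shows that the mean of $\Xi_t$ given the past is at least $B^{-2}$ whenever the indicator equals one. Hölder's inequality gives $\|\Xi_t\|_{L^q}\le CB^4q^2$.

By (T3), outside an event of probability $n^{-5}$, the average of the $\Xi_t$ differs from the average of their conditional means by at most $CB^4q^{5/2}n^{-1/2}\le1/(2B^2)$. A union bound over pairs completes the proof. ∎

## Appendix B: Proof of Proposition 2

All bounds in this appendix are asserted on $\mathcal T$. For each node and each pair, we discard a bounded number of events of probability at most $n^{-5}$. Their total probability is at most $n^{-2}$. The martingale bounds are applied without conditioning on $\mathcal T$.

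**Lemma 1.** *For every $k$, $\ \frac1n\sum_{t\le n}r_{k,t}^2\lesssim\delta^2$.*

*Proof:* We drop the index $k$ where possible. Set $\theta_k=a_{kk}$ and $\theta_l=4a_{kl}/\xi$ for $l\in\mathcal P\setminus\{k\}$. Then $\|\theta\|\lesssim1$ and

$$
u_t\triangleq v_t-\phi_t^\top\theta=g_{k,t-1}\sum_{l\ne k}a_{kl}h_{l,t-1}\Big(1-\frac4\xi\,\mathbb I[l\in\mathcal P]\Big).
$$

The group $\mathcal P$ is independent of the trajectory, so Hoeffding's inequality gives $\max_t|u_t|\lesssim\alpha$.

Put $\Delta_t=v_t-\hat v_t$ and $Q=\sum_t\tau_t\Delta_t^2$. By (T4),

$$
\sum_t\tau_t(\Delta_t+x_t)^2\le\|\theta\|^2+\sum_t(u_t+x_t)^2.
$$

This gives the crude bound $Q\lesssim n$. Expanding the squares, it also gives

$$
Q\le\|\theta\|^2+\sum_tu_t^2+\sum_t(1-\tau_t)x_t^2+2\sum_t(u_t-\tau_t\Delta_t)x_t.
$$

We have $\sum_t(1-\tau_t)\le\sum_t\log(1/\tau_t)=\log\det V_n\lesssim N$. The coefficients in the last sum are predictable. By (T1), and the crude bound to control the logarithm, that sum is $\lesssim(1+n\alpha^2+Q)^{1/2}$. Hence $Q\lesssim n\alpha^2+N$.

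Finally, $|r_t|\le\min\{L|\Delta_t|,2L\}$, so that $r_t^2\le L^2\tau_t\Delta_t^2+4L^2(1-\tau_t)$. Summing over $t$ proves the lemma. ∎

Fix $i\ne j$. Write $\Psi_k=E_k+R_k$ according to $\hat\epsilon=\epsilon+r$, and let $E,R$ collect these columns for $k\in\mathcal U$. Put $X=n^{-1/2}(x_{i,t+1})_t$. By regularity and Lemma 1,

$$
\|H_k\|,\|\Psi_k\|\le\ell\triangleq3L^2,\qquad\|R_k\|\lesssim\delta,\qquad H_k^\top E_k\ge1/L\quad(k\neq i).
$$

The definition of $W$ gives

$$
\|W^{1/2}Z\|\le n^{-1/2},\qquad I-W=Z(Z^\top Z+I/n)^{-1}Z^\top.\tag{12}
$$

**Lemma 2.** *$\|W^{1/2}H\|\lesssim1$ and $\|W^{1/2}\Psi\|\lesssim1$.*

*Proof:* Condition on the trajectory and on $\mathcal P$. Let $T=\sum_{k=1}^NH_kH_k^\top$, let $T_{\mathcal Q}$ be the same sum over $\mathcal Q$, and put $\lambda=200\ell^2\xi^{-1}\log n$. The matrix

$$
(T+\lambda I)^{-1/2}\big(T_{\mathcal Q}+\tfrac\xi4\lambda I\big)(T+\lambda I)^{-1/2}
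$$

has mean $\frac\xi4I$. After its deterministic part is split into small pieces, it is a sum of independent positive semidefinite matrices of norm at most $\ell^2/\lambda$. By (T2), $T\preceq\frac8\xi T_{\mathcal Q}+\lambda I$.

Now $T_{\mathcal Q}\preceq ZZ^\top+2\ell^2I$, and both $ZZ^\top$ and $I$ are dominated by $W^{-1}$. Thus $HH^\top\preceq T\preceq\Lambda^CW^{-1}$. The same argument applies to $\Psi$. ∎

**Lemma 3.** *We have $\|W^{1/2}R\|,\|W^{1/2}E\|\lesssim1$. Moreover, each of the following is $\lesssim\beta$:*

$$
\begin{gathered}
\|\operatorname{off}(H^\top WE)\|,\quad\|\operatorname{off}(\Psi^\top WE)\|,\quad\|R^\top WE\|,\quad\max_{k\in\mathcal U}\|(I-W)^{1/2}E_k\|,\\
\|H^\top WX\|,\quad\|\Psi^\top WX\|,\quad\|(I-W)^{1/2}X\|.
\end{gathered}
$$

*Proof:* Condition on the groups. Split $\mathcal U$ into disjoint sets $\mathcal I,\mathcal J$, and let $F=[Z,R,H_{\mathcal I},\Psi_{\mathcal I}]$. This matrix has at most $3N$ columns.

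Row $t$ of $F$ and the factor $g_{i,t}$ are determined by the past and by the noises $x_{l,t}$ with $l\notin\mathcal J$. Given these, the variable

$$
\mathbb I[|g_{i,t}|\le L]\,g_{i,t}\sum_{k\in\mathcal J}u_k\epsilon_{k,t}
$$

is $L^2$-sub-Gaussian for every fixed unit vector $u$. Apply (T1) to the rows of $\sqrt nF$, with $s=CN\log n$. On $\mathcal T$ the log-determinant is $\lesssim N$. Take a union bound over the at most $2^N$ splits and a $\frac12$-net of at most $5^N$ unit vectors. We obtain, for all splits, all unit $u$ and all $\theta$,

$$
|(E_{\mathcal J}u)^\top F\theta|\lesssim\beta\big(\|F\theta\|+n^{-1/2}\|\theta\|\big).\tag{13}
$$

Restricting $\theta$ to the columns of $Z$ and using (12) gives $\|(I-W)^{1/2}E_k\|\lesssim\beta$.

Next, $WF\theta=F\theta-nZZ^\top WF\theta$ has the form $F\theta'$. By (12), we can take $\|\theta'\|\le\|\theta\|+\sqrt n\,\|W^{1/2}F\theta\|$. Applying (13) to $\theta'$ yields

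$$
|(E_{\mathcal J}u)^\top WF\theta|\lesssim\beta\big(\|W^{1/2}F\theta\|+n^{-1/2}\|\theta\|\big).\tag{14}
$$

With $\mathcal J=\mathcal U$, Lemma 2 and (14) give

$$
\|W^{1/2}Ru\|^2=(\Psi u)^\top WRu-(Eu)^\top WRu\lesssim\|W^{1/2}Ru\|+1.
$$

Hence $\|W^{1/2}R\|\lesssim1$, and the same follows for $W^{1/2}E$ and $W^{1/2}F$. Now (14) gives $\|F^\top WE_{\mathcal J}\|\lesssim\beta$ for every split, which bounds $R^\top WE$.

For any square matrix $T$, $\operatorname{off}(T)$ is four times the average over all splits of the block $T_{\mathcal I\mathcal J}$ padded with zeros. This proves the two off-diagonal bounds.

Finally, $x_{i,t+1}$ is independent of everything up to time $t$. Therefore (13) and (14) also hold with $X$ in place of $E_{\mathcal J}u$ and with $F=[Z,R,H,\Psi]$. This proves the remaining bounds. ∎

*Proof of Proposition 2:* By Lemma 3,

$$
\|H^\top WE-\operatorname{diag}(H^\top E)\|\lesssim\beta,\qquad|D_{kk}-H_k^\top E_k|\lesssim\delta.
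$$

For $\delta\le\Lambda^{-C}$, it follows that $D_{kk}\ge1/(2L)$ and $(Hu)^\top WEu\ge\|u\|^2/(2L)$ for all $u$. Since $\|W^{1/2}E\|\lesssim1$, we get $\|u\|\lesssim\|W^{1/2}Hu\|$. Together with Lemma 2, this gives both bounds on $\Sigma$.

Put $\widetilde R=W^{1/2}RD^{-1}$, so that $\|\widetilde R\|\lesssim1$ and $\operatorname{col}(\widetilde R)\lesssim\delta$. Expand

$$
H^\top W\Psi=H^\top WE+H^\top WR,\qquad\Psi^\top W\Psi=\Psi^\top WE+E^\top WR+R^\top WR.
$$

The diagonal entries of the terms containing $R$ are $\lesssim\delta$. Lemma 3 therefore gives

$$
\|\Omega-H^\top W^{1/2}\widetilde R\|\lesssim\delta,\qquad\|K-\widetilde R^\top\widetilde R\|\lesssim\delta.
$$

These imply the rest of (7). They also give, for some $\Gamma_1=\Lambda^C$,

$$
\Omega^\top\Omega\preceq\Gamma_1\widetilde R^\top\widetilde R+\Gamma_1\delta I,\qquad\widetilde R^\top\widetilde R\preceq K+\Gamma_1\delta I.
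$$

Since $\widetilde R^\top\widetilde R\succeq0$, inequality (8) follows for any $\Gamma\ge2\Gamma_1$.

By (1), $Y=Ha^\top+Z\theta+X$ with $\|\theta\|\le L+\alpha$. Thus

$$
\nu_0=(Z\theta+X)^\top WH,\qquad\nu_1=(Z\theta+X)^\top W\Psi D^{-1}.
$$

The contributions of $Z\theta$ have norm $\lesssim n^{-1/2}$ by (12). Those of $X$ have norm $\lesssim\beta$ by Lemma 3. For coordinate $j$, write

$$
X^\top W\Psi_j=X^\top\Psi_j-X^\top(I-W)(E_j+R_j).
$$

The first term is $\lesssim n^{-1/2}$ in modulus by the scalar case of (T1). The second is $\lesssim\beta\delta$ by Lemma 3 and the Cauchy–Schwarz inequality. This proves (9). ∎

## Appendix C: Proof of Theorem 1

Condition on a trajectory and on groups $\mathcal P,\mathcal Q$ for which (7)–(9) hold. Only the matrices $\Pi_s,\Pi'_s$ remain random. Put

$$
M=I-\eta(I+P),\qquad\rho=1-\eta/4.
$$

Note that $m\lesssim1$, that $\rho^m\le1/n$, and that the entries of $\Pi_s,\Pi_s'$ are $\lesssim1$.

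**Lemma 4.** *If $\delta\le1/(4\Gamma^4)$, then for $0\le s\le m$ we have $\|M^s\|\le\Gamma\rho^s$ and*

$$
\operatorname{col}\big(M^s-(1-\eta)^sI\big),\quad\operatorname{col}(PM^s),\quad\operatorname{col}(KM^s),\quad\operatorname{row}(KM^s\Sigma)\ \lesssim\ \delta\rho^s.\tag{15}
$$

*Proof:* For a row vector $e$, put $|e|_\Sigma^2=e\Sigma e^\top$ and $u=\Sigma e^\top$. Both $\|e\|^2$ and $\|u\|^2$ are at most $\Gamma|e|_\Sigma^2$. By (8),

$$
|e\Omega u|\le\frac{\|e\|^2}{4\Gamma}+\Gamma\|\Omega u\|^2\le\Big(\frac14+\Gamma^4\delta\Big)|e|_\Sigma^2+\Gamma^2u^\top Ku.
$$

Consequently,

$$
e(I+P)\Sigma e^\top=|e|_\Sigma^2+e\Omega u+\Gamma^2u^\top Ku\ge\tfrac12|e|_\Sigma^2.
$$

Also $\|I+P\|\le3\Gamma^4$, so $|e(I+P)|_\Sigma\le3\Gamma^5|e|_\Sigma$. Therefore

$$
|eM|_\Sigma^2\le(1-\eta+9\Gamma^{10}\eta^2)|e|_\Sigma^2\le\rho^2|e|_\Sigma^2,
$$

which gives $\|M^s\|\le\Gamma\rho^s$.

We have $\operatorname{col}(TT')\le\|T\|\operatorname{col}(T')$ for any two matrices. In particular, $\operatorname{col}(P)\lesssim\delta$. The first three bounds in (15) follow, in order, from

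$$
M^s-(1-\eta)^sI=-\eta\sum_{r<s}(1-\eta)^{s-1-r}M^rP,\qquad PM^s=M^sP,
$$

$$
KM^s=(1-\eta)^sK+K\big(M^s-(1-\eta)^sI\big).
$$

The last bound holds because $K$ is symmetric, so that $\operatorname{row}(KM^s\Sigma)\le\operatorname{col}(K)\|M^s\Sigma\|$. ∎

Some matrices in (15) have small columns, while one is only known to have small rows. We need a norm that benefits from either property. For a random row vector $\zeta$, define

$$
[\zeta]\triangleq\Big(\sum_k\|\zeta_k\|_{L^q}^p\Big)^{1/p}.
$$

For deterministic $\zeta$, this equals $\|\zeta\|_p\le\|\zeta\|$.

**Lemma 5.** *Let the coordinates of $\zeta$ be martingale differences, and let $T$ be deterministic. Then*

$$
[\zeta T]\le\sqrt q\,\operatorname{row}(T)^{2/p}\operatorname{col}(T)^{1-2/p}\,[\zeta],\qquad\|(\zeta T)_j\|_{L^q}\le\sqrt q\,\operatorname{col}(T)\,[\zeta].
$$

*Proof:* By (T3), $\|(\zeta T)_l\|_{L^q}^2\le q\sum_k\|\zeta_k\|_{L^q}^2T_{kl}^2$. This gives the second claim. Right multiplication by the matrix $(T_{kl}^2)$ has norm $\operatorname{row}(T)^2$ on $\ell_1$ and $\operatorname{col}(T)^2$ on $\ell_\infty$. Riesz–Thorin interpolation to $\ell_{p/2}$ gives the first claim. ∎

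*Proof of Theorem 1:* Put $e^s=b^s-a$, and define the sampling errors

$$
\zeta^s=b^s(\Pi_s-I),\qquad\tilde\zeta^s=(f_0-b^s\Pi_s\Sigma)(\Pi'_s-I).
$$

Each has martingale-difference coordinates, since its last factor involves a fresh group. By (6),

$$
f_0-b^s\Pi_s\Sigma=\nu_0-e^s\Sigma-\zeta^s\Sigma.\tag{16}
$$

With $\nu=\nu_1+\Gamma^2\nu_0K$, iteration (10) becomes

$$
e^{s+1}=e^sM+\eta\big(\nu-\zeta^sP+\Gamma^2\tilde\zeta^sK\big).
$$

Hence

$$
e^s=\bar e^s+\eta\sum_{r<s}\big(-\zeta^rP+\Gamma^2\tilde\zeta^rK\big)M^{s-1-r},\qquad\bar e^s\triangleq-aM^s+\eta\,\nu\sum_{r<s}M^r.\tag{17}
$$

*The deterministic part.* By (7) and (9), $\|\nu\|\lesssim\beta$ and $|\nu_j|\lesssim n^{-1/2}+\beta\delta$. Lemma 4 then gives

$$
\|\bar e^s\|\lesssim\rho^s+\beta,\qquad|\bar e_j^m|\lesssim\rho^m+|\nu_j|+\delta\|\nu\|\lesssim n^{-1/2}+\beta\delta.\tag{18}
$$

*The size of the sampling errors.* Put $\omega_s=\|a\|_p+\beta+\rho^s$. Then $\rho^{s-1-r}\omega_r\le2\omega_s$ for $r<s$. Define

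$$
U=\max_{s<m}\frac{[\zeta^s]}{\omega_s},\qquad\widetilde U=\max_{s<m}\frac{[\tilde\zeta^s]}{\omega_s},\qquad\kappa=\delta^{2/p}.
$$

Both maxima are finite, since the groups take finitely many values. Because $p\ge4$, both exponents in Lemma 5 are at least $2/p$. Each matrix in (15) thus contributes a factor $\kappa$. The matrix $PM^s\Sigma$ is bounded through its spectral norm alone. Applying Lemma 5 term by term in (17), we find

$$
[e^s]\lesssim\omega_s\big(1+\kappa U+\kappa\widetilde U\big),\qquad[e^s\Sigma]\lesssim\omega_s\big(1+U+\kappa\widetilde U\big).
$$

On the other hand, the definitions, identity (16) and Lemma 5 give

$$
[\zeta^s]\lesssim\|a\|_p+[e^s],\qquad[\tilde\zeta^s]\lesssim\beta+[e^s\Sigma]+[\zeta^s].
$$

Therefore, for some $\Theta=\Lambda^C$ with $C$ independent of $p$,

$$
U\le\Theta\big(1+\kappa U+\kappa\widetilde U\big),\qquad\widetilde U\le\Theta\big(1+U+\kappa\widetilde U\big).
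$$

The hypothesis on $\delta$ ensures $\kappa\le1/(6\Theta^2)$. The second inequality gives $\widetilde U\le2\Theta(1+U)$. The first then gives $U\le\Theta+\frac13+\frac12U$. Hence $U,\widetilde U\lesssim1$.

*The final coordinate.* Apply the second bound of Lemma 5 to (17), using the column bounds in (15). This gives

$$
\|e_j^m-\bar e_j^m\|_{L^q}\lesssim\delta\,\omega_m\lesssim\delta\big(\|a_i\|_p+\beta\big).
$$

Together with (18), this proves (11) for the pair $(i,j)$ outside an event of probability $n^{-5}$. A union bound over all pairs and Proposition 2 complete the proof. ∎

## Appendix D: Proof of Theorem 2

Here $\alpha=w\sqrt d\le1$, and $c_1,C_1,C_2$ are positive constants depending only on $\xi$. All probabilities are conditional on $i,j\in\mathcal S$.

*The networks.* Take a layer $\mathcal L_0$ of $d'=\lceil\varepsilon d\rceil$ nodes, a layer $\mathcal L_1$ of $d$ nodes containing $j$, and a further node $i$. All other nodes are isolated. Let

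$$
y_{\mathcal L_0,t}=x_{\mathcal L_0,t},\qquad y_{\mathcal L_1,t}=Gy_{\mathcal L_0,t-1}+x_{\mathcal L_1,t},\qquad y_{i,t+1}=\theta\,y_{\mathcal L_1,t}+x_{i,t+1},
$$

where $G\in\{\pm w\}^{d\times d'}$ and $\theta\in[0,w]^d$ is a row vector. All noises except that of node $i$ are standard Gaussian.

Let $\mathcal H_0,\mathcal H_1$ be the latent parts of the two layers, and let $G_{\mathcal H_1}$ consist of the rows of $G$ in $\mathcal H_1$. The singular values of an $r\times d'$ matrix of independent random signs lie within $C\sqrt{d'}+s$ of $\sqrt r$, with probability at least $1-2e^{-s^2/C}$ [23, Thm. 5.39].

Choose $\varepsilon=\varepsilon(\xi)$ small and $d$ large. Apply this bound to a random $G$ and to $G_{\mathcal H_1}$. By Fubini's theorem, we can fix a matrix $G$ with $\|G\|\le2\alpha$ such that, with probability at least $0.9$ over $\mathcal S$,

$$
|\mathcal H_0|\ge(1-\xi)d'/2,\qquad G_{\mathcal H_1}^\top G_{\mathcal H_1}\succeq c_1^2\alpha^2I.\tag{19}
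$$

Put $F=I+GG^\top\preceq5I$. Give $x_{i,t}$ the variance $6-\theta F\theta^\top\in[1,6]$, so that $y_{i,t}$ has variance $6$.

The triples $(y_{\mathcal L_0,t-1},y_{\mathcal L_1,t},y_{i,t+1})$ are independent over $t$. The law of the observations therefore depends on $\theta$ only through the linear statistic

$$
\Phi(\theta)=\big((\theta G)_{\mathcal L_0\cap\mathcal S},\ (\theta F)_{\mathcal L_1\cap\mathcal S}\big).
$$

*An invisible direction.* Fix $\mathcal S$ satisfying (19). Define a row vector $u$ by $u_l=-G_{jl}/(w^2|\mathcal H_0|)$ for $l\in\mathcal H_0$, and $u_l=0$ otherwise. Then $(uG^\top)_j=-1$ and $\|u\|\le C_1/\alpha$.

Set $\Delta_k=-(uG^\top)_k$ for the probed nodes $k\in\mathcal L_1$. These coordinates have norm at most $2C_1$. By (19), we can choose the coordinates in $\mathcal H_1$ so that $\Delta G=u$ and $\|\Delta\|\le C_2/\alpha^2$.

Now $\Delta G=u$ vanishes on $\mathcal L_0\cap\mathcal S$, and $\Delta F=\Delta+uG^\top$ vanishes on $\mathcal L_1\cap\mathcal S$. Thus

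$$
\Phi(\Delta)=0,\qquad\Delta_j=1.
$$

*Two priors.* Let the variables $\theta_k/w$, $k\ne j$, be independent with density $\varphi(s)=4\sin^2(2\pi s)$ on $[1/2,1]$. Let $\theta_j=0$ under the first prior, and $\theta_j=\tau\triangleq c\alpha^2w$ under the second. Neither prior depends on $\mathcal S$. Their supports form the family in the theorem, which satisfies i) and ii) if $c\le1/2$.

Since $\int((\sqrt\varphi)')^2=4\pi^2$, shifting one coordinate $\theta_k$ by $s$ moves the square root of its density by at most $2\pi|s|/w$ in $L^2$. The squares of these distances are subadditive over products, and the resulting distance bounds total variation.

If $\theta$ follows the second prior, then $\theta-\tau\Delta$ has zero $j$-th coordinate. Its law is therefore within total variation distance

$$
2\pi\tau\|\Delta\|/w\le2\pi cC_2\le0.1
$$

of the first prior, for small $c$. Since $\Phi(\theta-\tau\Delta)=\Phi(\theta)$, the laws of the data under the two priors are within distance $0.1$, for every $n$.

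The two error probabilities of any test thus sum to at least $0.9$ whenever (19) holds. After averaging over $\mathcal S$, they sum to at least $0.81$. Some network of the family has error probability at least $0.4$. ∎
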